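# Population size estimation at nearly the oracle risk under arbitrary capture heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Johndrow, Lum and Manrique-Vallier showed that counting only the individuals whose capture probability exceeds a threshold gives a low-risk estimate of the population size $N$. Their risk bound treats the capture probabilities as observed. We prove a bound of the same form from capture histories alone, in the probit model that they fit, with unknown list effects and no assumption on the individual effects. Order $\log N/\log\log N$ lists with separated effects suffice. When all capture probabilities exceed a fixed threshold, the minimax mean squared error is $N^{1+o(1)}$, the same exponent as if they were observed. Under the logit link, or with equal list effects, it is $N^{2-o(1)}$ for any number of lists. Our estimator is a matrix version of the Lincoln–Petersen formula and uses neither the link nor the list effects. It also attains a nearly parametric rate in logit, probit and complementary log-log models with bounded multidimensional heterogeneity and unequal unknown loadings.

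## 1 Introduction

Capture-recapture studies infer the size $N$ of a population from the overlaps among $T$ incomplete lists. When individuals differ in ways that affect capture and are not recorded, populations of very different sizes can produce nearly the same overlaps (Huggins, 2001; Link, 2003). The usual responses are to restrict the mixing distribution (Holzmann et al., 2006; Aleshin-Guendel, 2020), to explain the heterogeneity by covariates (Dulce Rubio and Kennedy, 2024), or to report a lower bound (Chao, 1987; Mao and Lindsay, 2007).

Johndrow et al. (2016, 2019) proposed working with $N_\alpha$, the number of individuals whose probability of being seen exceeds $\alpha$. Their estimator has a random error of order $N^{1/2}$, and as an estimator of $N$ its only bias is the omission of the nearly invisible individuals. That analysis supposes that each captured individual's capture probability is revealed. In their data analysis the probabilities are latent and follow a probit model with a nonparametric mixing distribution. Whether anything like the risk bound survives in this model was left open.

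The closest theory suggests that it should not. For support size estimation, with the expected count of every class bounded below by a constant, Wu and Yang (2019) proved that the minimax relative squared error is $\exp\{-\Theta(\log^{1/2}N)\}$. This decays more slowly than any power of $N$.

Our main contribution is to show that the oracle bound does survive, up to a factor $N^\epsilon$ in the random error, once the lists have different effects (Theorem 4.2). The individual effects are arbitrary, and no threshold has to be chosen. We know of no earlier polynomial rate for population size under unrestricted latent heterogeneity, without covariates, when most of the population may go unseen.

Our second contribution is to locate the difficulty. Slow rates are unavoidable in the standard models in which the lists that caught an individual, given their number, say essentially nothing about that individual (Theorem 4.3). They disappear under all three common links when the lists load unequally on the latent traits (Theorem 4.5). One estimator gives all of the upper bounds.

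Several ingredients have precedents. A matrix Lincoln–Petersen formula for observed strata appears in Darroch (1961). Dulce Rubio and Kennedy (2024) also work within the subpopulation missed by some of the lists. Using one group of measurements to imitate another follows the bridge functions of Miao et al. (2018) and their minimax estimation by Kallus et al. (2021). For panel data, where all units are observed, Chamberlain (2010) showed that the logit link is exceptional for identification, and Dhaene and Weidner (2023) and Beyhum et al. (2026) study approximate inversion of a specified mixture model. Our approximation step uses the classical Hermite–Padé construction for exponentials. Our lower bound adapts the moment matching argument of Wu and Yang (2019).

## 2 Latent heterogeneity in capture recapture

Individual $i\in\{1,\dots,N\}$ appears on list $t\in\{1,\dots,T\}$ with probability $q_{it}$, independently over $i$ and $t$. The $q_{it}$ are fixed and unknown. We observe the unlabelled capture histories of the $m$ individuals who appear at least once. Put

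$$p_i=1-\prod_t(1-q_{it}),\qquad N_\alpha=\#\{i:p_i>\alpha\},\qquad \Delta(\widehat N,N)=\{E(\widehat N-N)^2\}^{1/2}.$$

If $p_i$ were revealed on capture, one could sum $1/p_i$ over the captured individuals with $p_i>\alpha$. Johndrow et al. (2016) show that this oracle estimator satisfies

$$\Delta^2\le (N-N_\alpha)^2+N_\alpha(\alpha^{-1}-1). \tag{1}$$

Our aim is to match (1) without seeing the $p_i$. The main setting is the $M^{th}$ model (Agresti, 1994),

$$q_{it}=\psi(\theta_i+\beta_t), \tag{2}$$

with individual effects $\theta_i$ and list effects $\beta_t$. The probit, logit and complementary log-log links correspond to $\psi(x)=\Phi(x)$, $e^x/(1+e^x)$ and $1-\exp(-e^x)$. When the $\theta_i$ are drawn independently from a mixing distribution, $F$ denotes the induced law of the capture probability $P$.

Throughout, $\ell=\log N$. The number of lists grows with $N$, but this does not force high coverage. For any lists, the $\theta_i$ may be such that every $p_i$ lies between $0.01$ and $0.02$.

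## 3 Estimation without a link function

### 3.1 A matrix Lincoln–Petersen estimator

Fix an integer $J\ge1$ and $\epsilon\in(0,1/2]$, and put $\eta=\epsilon/6$. Partition the lists in advance into blocks $\mathcal B_0,\dots,\mathcal B_3$. The $m_0$ individuals caught by $\mathcal B_0$ are counted directly. Let $U$ be the set of all the others, so that $N=m_0+|U|$.

For a nonempty set $S$ of lists outside $\mathcal B_0$, let $n_S$ be the number of members of $U$ who appear on every list in $S$. These counts are observed. For $r=1,2,3$, let $\mathcal S_r$ be the collection of nonempty subsets of $\mathcal B_r$ with at most $J$ elements. Write

$$q_{iS}=\prod_{t\in S}q_{it},\qquad \bar a_i=\sum_{S\in\mathcal S_r}a_Sq_{iS}\quad(a\in\mathbb R^{\mathcal S_r}).$$

If the lists of $\mathcal B_1$ could be compiled a second time, the expected overlaps between the two compilations would be

$$\Gamma_{SS'}=\sum_{i\in U}q_{iS}q_{iS'}\qquad(S,S'\in\mathcal S_1).$$

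We use $\mathcal B_2$ and $\mathcal B_3$ in place of the missing replicate. With $u\in\mathbb R^{\mathcal S_2}$ and $v\in\mathbb R^{\mathcal S_3}$, define

$$\widehat\Gamma_{SS'}=\max_{\|u\|_1\le m^\eta}\ \min_{\|v\|_1\le m^\eta}\Big\{\sum_Ru_Rn_{R\cup S'}+\sum_{R'}v_{R'}n_{S\cup R'}-\sum_{R,R'}u_Rv_{R'}n_{R\cup R'}\Big\}. \tag{3}$$

Each entry is the value of a linear program. Replace $\widehat\Gamma$ by its symmetric part, let $n=(n_S)_{S\in\mathcal S_1}$, and put

$$\widetilde N=m_0+n^\top(\widehat\Gamma+\lambda I)^{-1}n,\qquad \lambda=m^{1/2+3\eta}. \tag{4}$$

If the matrix is singular, set $\widetilde N=m$. The estimator $\widehat N$ is the point of $[0,m^{3/2}]$ nearest to $\widetilde N$.

### 3.2 Risk of the estimator

The risk is governed by two approximation properties. The weights that appear in them need only exist; the estimator does not use them.

**Definition 3.1 (Replicable lists).** The lists are *replicable* if, for every $S\in\mathcal S_1$ and $r\in\{2,3\}$, there is $u\in\mathbb R^{\mathcal S_r}$ with $\|u\|_1\le N^{\eta/3}$ and $\max_i|q_{iS}-\bar u_i|\le N^{-1}$.

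**Definition 3.2 (Reachable sets).** A set $V$ of individuals is *reachable* if there is $a\in\mathbb R^{\mathcal S_1}$ with $\|a\|_1\le N^\eta$ such that

1. $|1-\bar a_i|\le1+N^{-1/2}$ for all $i$, and
2. every $i\in V$ has either $|1-\bar a_i|\le N^{-1/4}$ or $\mathrm{pr}(i\in U)\le N^{-6}$.

The next result assumes no model for the $q_{it}$. Proofs are given in the Appendix.

**Theorem 3.3 (Risk for reachable populations).** *Fix $J$, $\epsilon$ and $A$, and let $N\ge N_0(J,\epsilon,A)$. Suppose that $T\le\ell^A$, that the lists are replicable, and that $V$ is reachable. Then, with probability at least $1-N^{-4}$,*

$$|V|-N^{1/2+\epsilon}\le\widehat N\le N+N^{1/2}\ell .$$

*Moreover, $\Delta(\widehat N,N)\le N-|V|+N^{1/2+\epsilon}$.*

Although the weights may be as large as a power of $N$, an individual outside $V$ adds at most one to the bound, as in (1). The empty set is always reachable, so replicability alone protects against overestimation.

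## 4 Model-based risk bounds

### 4.1 The probit $M^{th}$ model

Fix $A\ge2$. We need the list effects to be distinct in a quantitative sense.

**Definition 4.1 (Spread list effects).** The effects are *$H$-spread* if they lie in an interval of length $w$, where $\ell^{-A}\le w\le\log\ell$, and each block contains $H$ lists whose effects are pairwise at least $w/(H\log\ell)$ apart. They are *widely spread* if they lie in an interval of length at least $\ell^{1/2}/A$, every subinterval of which of length $1/\ell$ contains an effect from each block.

**Remark 4.1.** Suppose that the $\beta_t$ are independent draws from a fixed normal distribution, as under the prior of Johndrow et al. (2016), that the blocks have equal sizes, and that $T\to\infty$ with $T\le\ell^A$. With probability tending to one, the range of the effects is below $w=(\log\ell)^{2/3}$, and each block occupies a fixed positive fraction of the alternate cells of length $1/T$ in $[0,1]$. The effects are then $H$-spread with $H$ proportional to $T$.

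**Theorem 4.2 (The oracle bound with latent capture probabilities).** *Consider (2) with the probit link and $T\le\ell^A$. Assume one of the following.*

*(a) $J=\lceil6(A+1)/\epsilon^2\rceil$ and the effects are $H$-spread with $H\ge7J\ell/\log\ell$. In this case put $\alpha_N=\exp(-\ell^{1-\epsilon})$.*

*(b) $J=1$ and the effects are widely spread. In this case put $\alpha_N=N^{-c}$, where $c=c(A,\epsilon)>0$ is given in the proof.*

*Then for $N\ge N_0(A,\epsilon)$, all $\theta_1,\dots,\theta_N\in\mathbb R$ and all $\alpha\ge\alpha_N$,*

$$\Delta(\widehat N,N)\le(N-N_\alpha)+N^{1/2+\epsilon}. \tag{5}$$

*With probability at least $1-N^{-4}$,*

$$N_\alpha-N^{1/2+\epsilon}\le\widehat N\le N+N^{1/2}\ell. \tag{6}$$

Inequality (5) is the latent counterpart of (1), and it holds for all $\alpha\ge\alpha_N$ at once. By (6), $\widehat N-N^{1/2}\ell$ falls below $N$ with high probability, while accounting for every individual with capture probability above $\alpha_N$, up to a nearly parametric error. The threshold $\alpha_N$ is smaller than every power of $1/\log N$.

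The mechanism is as follows. As the list effects vary, the overlaps of $j$ lists reveal the sums $\sum_i\theta_i^{2l}e^{-j\theta_i^2/2}$. Up to constants, these are the derivatives at $s=j$ of $s\mapsto\sum_ie^{-s\theta_i^2/2}$. The value of this function at $s=0$ is the number of individuals. Many derivatives at the few points $s=1,\dots,J$ determine that value accurately, with little amplification of noise.

### 4.2 Other links and equal list effects

Under the logit link, the identity of the capturing lists is independent of $\theta_i$ given their number, and this source of information is absent.

**Theorem 4.3 (Lower bounds).** *Consider (2) with the logit or complementary log-log link and arbitrary known list effects, or with the probit link and equal list effects. Fix $\alpha\in(0,1/2)$. For all large $M$, uniformly in $T$ and the list effects, the following hold for every estimator.*

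*(i) For some $N\in[M,2M]$ and some $F$ supported on $(\alpha,1]$,*

$$\Delta\ge M\exp\{-6\alpha^{1/2}\log M/\log\log M\}.$$

*(ii) For some $N\in[M,2M]$ and some $F$ with $E_F(P^{-1})\le3$, we have $\Delta\ge M/(130\log^2M)$.*

These bounds are not intended to be sharp beyond the exponent of $M$.

**Corollary 4.4 (Minimax mean squared error).** *Fix $\alpha\in(0,1/2)$. Let $\mathcal R_M$ be the minimax mean squared error over $N\in[M,2M]$ and all $F$ supported on $(\alpha,1]$.*

*(i) Under the probit link, suppose that throughout this range $T\le\ell^A$ and the effects are $H$-spread, where $H\log\log M/\log M\to\infty$. Then $\mathcal R_M=M^{1+o(1)}$, whether or not the effects are known.*

*(ii) In the models of Theorem 4.3, $\mathcal R_M=M^{2-o(1)}$.*

*(iii) If one assumes only $E_F(P^{-1})\le C$, then under the conditions of Theorem 4.2,*

$$\Delta(\widehat N,N)\le CN\alpha_N+2N^{1/2+\epsilon}.$$

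Finiteness of $E_F(P^{-1})$ is the condition under which Johndrow et al. (2016) obtain finite oracle risk for the whole population. With widely spread probit lists it gives a polynomial rate for $\widehat N/N$. Under the logit link, Theorem 4.3(ii) allows at best a logarithmic rate.

### 4.3 Unequal loadings

Nearly parametric rates are not confined to the probit link. Let individuals have traits $\theta_i\in[-A,A]^D$, let lists have unknown loadings $z_t\in[-A,A]^D$, and suppose that

$$q_{it}=\psi(\beta_0+z_t^\top\theta_i),\qquad\psi(\beta_0)=1/T. \tag{7}$$

The normalization gives an individual with $\theta_i=0$ one expected capture. List effects are included by setting one coordinate of every $\theta_i$ equal to one.

**Theorem 4.5 (Multidimensional heterogeneity and an unknown link).** *Consider (7) with any of the three links and $T\le\ell^A$. Suppose that each of $\mathcal B_1,\mathcal B_2,\mathcal B_3$ contains lists whose loadings form an $\ell^{-2}$-net of some cube of side $1/A$ in $[-A,A]^D$. Take $J=1$. Then for $N\ge N_0(A,D,\epsilon)$ and all configurations of traits,*

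$$\Delta(\widehat N,N)\le N^{1/2+\epsilon}.$$

With equal blocks and $T\ge\ell^{2D+1}$, the net condition holds with probability tending to one for independent loadings whose density is bounded below on such a cube. Model (2) is the degenerate case in which the loadings lie on a line. Under the logit link, an arbitrarily small fixed amount of variation in the loadings therefore changes the exponent of the mean squared error from two to one.

## 5 Discussion

The risk bound that motivates the observable population can be approached from capture histories alone. What makes this possible is that different lists favor different individuals in a smooth way. The probit link builds in such an interaction even when its index is additive, and the logit link does not. The choice between them is thus an assumption about how much can be learned about unseen individuals, although the two curves are numerically close.

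The results have limits. They rely on conditional independence and on the analytic form of the capture curves. They are asymptotic with large constants, so they give no guarantee for a study with four or six lists, and we have not evaluated (4) numerically. They bound the error for $N$, and do not estimate $N_\alpha$ at a prescribed threshold that cuts through the population. We have not determined the smallest sufficient number of lists or the exact size of the factor $N^{o(1)}$.

## A Appendix

All inequalities are asserted for sufficiently large $N$ or $M$. The $o(1)$ terms depend only on the fixed constants of the statement being proved. The total variation norm of a measure $\sigma$ is written $\|\sigma\|$.

### A.1 Proof of Theorem 3.3

We show that, with probability at least $1-N^{-4}$,

$$|V|-3N^{1/2+5\eta}\le\widehat N\le N+N^{1/2}\ell. \tag{8}$$

Since $\epsilon=6\eta$ and $|\widehat N-N|\le N^{3/2}$ always, both assertions follow.

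Let $\bar m=\sum_ip_i$, and let $a^*$ be the vector in Definition 3.2. Since $q_{iS}\le p_i$, we have $|\bar a^*_i|\le N^\eta p_i$. Either alternative in the definition therefore gives $p_i\ge N^{-\eta}/2$ for $i\in V$. Hence

$$|V|\le2N^\eta\bar m. \tag{9}$$

If $\bar m<N^{1/2}$, the left side of (8) is negative. Bernstein's inequality gives $m\le2N^{1/2}$ except with probability at most $\exp(-N^{1/2}/3)$, and then $\widehat N\le m^{3/2}\le N$. We may thus assume $\bar m\ge N^{1/2}$.

*Concentration.* Put $\tau=\bar m^{1/2}\ell\le\bar m/2$. Given $U$, each $n_S$ is a sum of independent Bernoulli variables with mean $\mu_S=\sum_{i\in U}q_{iS}\le\bar m$. Consider the event that

- $|m-\bar m|\le\tau$;
- $|n_S-\mu_S|\le\tau$ for all sets $S$ outside $\mathcal B_0$ with $1\le|S|\le2J$;
- no individual with $\mathrm{pr}(i\in U)\le N^{-6}$ belongs to $U$.

By Bernstein's inequality and a union bound, it fails with probability at most $2(T^{2J}+1)e^{-\ell^2/3}+N^{-5}\le N^{-4}$. We work on this event. There $m\ge\bar m/2$, so $B:=m^\eta\ge N^{\eta/3}$ and $\tau\le(2m)^{1/2}\ell$.

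*The matrix.* The blocks are disjoint, so $q_{i,R\cup S'}=q_{iR}q_{iS'}$, and likewise for the other unions in (3). Replacing each count in (3) by its conditional mean changes the expression in braces by at most $3B^2\tau$, and turns it into

$$\Gamma_{SS'}-\sum_{i\in U}(q_{iS}-\bar u_i)(q_{iS'}-\bar v_i).$$

If $u$ replicates $S$ as in Definition 3.1, the sum is at most $1+B$ in absolute value for every feasible $v$. This bounds (3) from below. If $v$ replicates $S'$, the same holds for every feasible $u$, which bounds (3) from above. Thus $|\widehat\Gamma_{SS'}-\Gamma_{SS'}|\le5B^2\tau$, and symmetrization preserves this. As $|\mathcal S_1|\le T^J=N^{o(1)}$,

$$\|\widehat\Gamma-\Gamma\|_{\rm op}\le5T^JB^2\tau\le\lambda/2. \tag{10}$$

*The quadratic form.* Since $\Gamma$ is positive semidefinite, $\widehat\Gamma+\lambda I$ is positive definite. Therefore $\widetilde N=\max_aQ(a)$, where

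$$Q(a)=m_0+2a^\top n-a^\top(\widehat\Gamma+\lambda I)a.$$

With $\mu=(\mu_S)_{S\in\mathcal S_1}$, we have the identity

$$m_0+2a^\top\mu-a^\top\Gamma a=N-\sum_{i\in U}(1-\bar a_i)^2.$$

Also, by the second inequality in (10),

$$2|a^\top(n-\mu)|\le\frac\lambda2\|a\|_2^2+\frac{2T^J\tau^2}{\lambda}\le\frac\lambda2\|a\|_2^2+\tau.$$

Combining these facts with (10) gives, for every $a$,

$$N-\sum_{i\in U}(1-\bar a_i)^2-2\lambda\|a\|_2^2-\tau\le Q(a)\le N+\tau.$$

For $a=a^*$, a term of the sum is at most $N^{-1/2}$ if $i\in V$, and at most $1+3N^{-1/2}$ otherwise. The sum is thus at most $N-|V|+3N^{1/2}$. Moreover $2\lambda\|a^*\|_2^2\le2N^{1/2+5\eta}$. So $\widetilde N$ satisfies (8). Finally, (9) and $\eta\le1/12$ give $m^{3/2}\ge\bar mN^{1/4}/3\ge|V|$, so truncation preserves (8). ∎

### A.2 Two approximation lemmas

Write $\bar u(\theta)=\sum_Su_S\prod_{t\in S}\Phi(\theta+\beta_t)$. Both lemmas assume that block $r$ contains $H$ lists with effects in $[-w,0]$, pairwise at least $\kappa w/H$ apart, where $0<\kappa\le1$. Let $k$ be an integer with $4w^2\le k\le H/J$, and put

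$$\Lambda=(8e/\kappa)^k,\qquad\delta=2(7w/k^{1/2})^k,\qquad\delta_J=J(2e^{w^2/2})^{J-1}\delta.$$

Assume that $\delta\le1$. Let $\phi$ be the normal density. From $\Phi(z)=\int_0^\infty\phi(z-s)\,ds$ we obtain

$$|\Phi(x+\mathrm iy)|\le e^{y^2/2}\Phi(x). \tag{11}$$

**Lemma A.1.** *For $1\le j\le J$ and complex $z_1,\dots,z_j$ of modulus at most $w$, there is $u\in\mathbb C^{\mathcal S_r}$ such that*

$$\|u\|_1\le\Lambda^J,\qquad\sup_{\theta\in\mathbb R}\Big|\prod_{h=1}^j\Phi(\theta+z_h)-\bar u(\theta)\Big|\le\delta_J.$$

*The entries of $u$ are polynomials in $z_1,\dots,z_j$ with real coefficients.*

*Proof.* Sort the $H$ effects and put $s=\lfloor H/k\rfloor\ge J$. For $h\le J$, let group $h$ consist of the lists with ranks $h,h+s,\dots,h+(k-1)s$. The groups are disjoint, and effects within a group are at least $\kappa w/(2k)$ apart.

Let $b_1<\dots<b_k$ be the effects in group $h$, with Lagrange basis $L_1,\dots,L_k$. Put $I_h(\theta,z)=\sum_\nu L_\nu(z)\Phi(\theta+b_\nu)$. For $|z|\le w$,

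$$\sum_{\nu=1}^k|L_\nu(z)|\le\sum_{\nu=1}^k\frac{(4k/\kappa)^{k-1}}{(\nu-1)!\,(k-\nu)!}=\frac{(8k/\kappa)^{k-1}}{(k-1)!}\le\Lambda.$$

Hermite's formula for the interpolation error is

$$\Phi(\theta+z)-I_h(\theta,z)=\frac1{2\pi\mathrm i}\oint_{|\xi|=k^{1/2}}\frac{\Phi(\theta+\xi)}{\xi-z}\prod_{\nu=1}^k\frac{z-b_\nu}{\xi-b_\nu}\,d\xi.$$

On the contour, each denominator has modulus at least $k^{1/2}/2$. By (11), the error is at most $2e^{k/2}(4w/k^{1/2})^k\le\delta$, uniformly in real $\theta$.

Because the groups are disjoint, $\prod_{h\le j}I_h(\theta,z_h)$ expands as $\bar u(\theta)$ with $\|u\|_1\le\Lambda^j$. Both $\Phi(\theta+z_h)$ and $I_h(\theta,z_h)$ have modulus at most $2e^{w^2/2}$. Replacing one factor at a time gives the error bound. ∎

**Lemma A.2.** *For every integer $d\ge1$ there are $g:\mathbb R\to[0,1]$ and $a\in\mathbb R^{\mathcal S_r}$ such that, for all real $\theta$,*

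$$1-g(\theta)\le\Big(\frac{eJ\theta^2}{2d}\Big)^{Jd},\qquad|\bar a(\theta)-g(\theta)|\le K\delta_J,\qquad\|a\|_1\le K\Lambda^J.$$

*Here $K=Jd\,(2J)^{Jd}K_0^J(1+2d/w^2)^d$ and $K_0=(2\pi)^{1/2}e^{w^2/2}/w\ge1$.*

*Proof.* Put $x=\theta^2/2$. Let $Y_1,\dots,Y_J$ be independent gamma variables, $Y_j$ having shape $d$ and rate $j$. Define

$$g(\theta)=\mathrm{pr}(Y_1+\dots+Y_J>x).$$

Then $1-g\le\prod_j\mathrm{pr}(Y_j\le x)\le\prod_j(jx)^d/d!\le(eJx/d)^{Jd}$.

As a function of $x$, $g$ has Laplace transform $\{1-\mathcal L(s)\}/s$, where $\mathcal L(s)=\prod_j\{j/(j+s)\}^d$. Partial fractions give

$$g=\sum_{j=1}^J\sum_{l=0}^{d-1}c_{jl}\frac{x^le^{-jx}}{l!},\qquad c_{jl}=-\frac1{2\pi\mathrm i}\oint_{|s+j|=1/2}\frac{(s+j)^l\mathcal L(s)}s\,ds. \tag{12}$$

On the contour, $|s+j'|\ge1/2$ for every integer $j'$. Hence $|c_{jl}|\le(2J)^{Jd}$.

Expanding $\theta^{2l}$ in Hermite polynomials gives

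$$\theta^{2l}\phi(\theta)=\sum_{h=0}^l\frac{(2l)!}{2^hh!\,(2l-2h)!}\,\Phi^{(2l-2h+1)}(\theta).$$

Cauchy's formula writes $\Phi^{(\nu)}(\theta)$ as the integral of $\Phi(\theta+z)$ against a complex measure on $|z|=w$ of norm $\nu!\,w^{-\nu}$. Therefore, for $l<d$,

$$\frac{x^le^{-x}}{l!}=\int\Phi(\theta+z)\,\sigma_l(dz),\qquad\|\sigma_l\|\le K_0\frac{(2l+1)!}{2^ll!\,w^{2l}}\le K_0\Big(\frac{2d}{w^2}\Big)^l,$$

where $\sigma_l$ does not depend on $\theta$.

It follows that $x^le^{-jx}/l!$ is the integral of $\prod_{h\le j}\Phi(\theta+z_h)$ against $\sigma_l\otimes\sigma_0^{\otimes(j-1)}$. So (12) represents $g$ as an integral of such products against measures whose norms sum to at most $K$. Replace each product by its approximation from Lemma A.1, integrate the coefficients, and take real parts. ∎

### A.3 Proof of Theorem 4.2

We verify that the lists are replicable and that $V=\{i:p_i>\alpha_N\}$ is reachable. Theorem 3.3 then applies, and $|V|\ge N_\alpha$ for $\alpha\ge\alpha_N$. A common shift of the list effects can be absorbed into the $\theta_i$.

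*Case (a).* Shift the effects into $[-w,0]$. Take $\kappa=1/\log\ell$ and $k=\lceil6\ell/\log\ell\rceil$. Then $4w^2\le k\le H/J$, and

$$\Lambda^J=N^{o(1)},\qquad\delta_J\le N^{-3+o(1)}. \tag{13}$$

Apply Lemma A.1 to blocks 2 and 3, with the $z_h$ equal to the effects of the lists in $S$. This proves replicability.

Next apply Lemma A.2 to block 1 with

$$d=\Big\lfloor\frac{\eta\ell}{(2A+2)\log\ell}\Big\rfloor.$$

We have $1+2d/w^2\le\ell^{2A+1}$, and the other factors of $K$ are $N^{o(1)}$. Thus $K\le N^{\eta(2A+1)/(2A+2)+o(1)}$. By (13), $\|a\|_1\le N^\eta$ and $\sup|\bar a-g|\le N^{-2}$. Since $0\le g\le1$, the first condition of Definition 3.2 holds.

Put $\Theta=2\ell^{(1-\epsilon)/2}$ and consider three ranges.

- If $|\theta_i|\le\Theta$, then
$$\log\{1-g(\theta_i)\}\le Jd\log\frac{2eJ\ell^{1-\epsilon}}d=-\Big\{\frac{J\epsilon^2}{12(A+1)}+o(1)\Big\}\ell\le-\{1/2+o(1)\}\ell.$$
Hence $|1-\bar a_i|\le N^{-1/4}$.
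- If $\theta_i>\Theta$, then $\mathrm{pr}(i\in U)\le\Phi(w-\Theta)^H\le e^{-H\Theta^2/8}\le N^{-6}$.
- If $\theta_i<-\Theta$, then $p_i\le Te^{-\Theta^2/2}=T\alpha_N^2\le\alpha_N$, so $i\notin V$.

Thus $V$ is reachable.

*Case (b).* In any subinterval of length $w\ge1$, choose one list of a given block from every second cell of length $1/\ell$. This yields $H=\lfloor w\ell/2\rfloor$ lists that satisfy the separation assumption with $\kappa=1/3$.

For $t\in\mathcal B_1$, apply Lemma A.1 to a unit subinterval containing $\beta_t$, shifted to $[-1,0]$, with $k=\lceil6\ell/\log\ell\rceil$. The bounds (13) hold again, so the lists are replicable.

Now shift the right endpoint of the whole interval to zero. Choose a constant $\zeta\in(0,1/A]$ with

$$3\zeta^2\le\eta/2,\qquad7\zeta(10/\eta)^{1/2}\le e^{-30/\eta}.$$

Apply Lemma A.2 with $w=\zeta\ell^{1/2}$, $k=\lceil\eta\ell/10\rceil$ and $d=\lceil w^2\rceil$. Then $4w^2\le k\le H$, and

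$$\Lambda=(24e)^k\le N^{\eta/2},\qquad\delta\le2N^{-3},\qquad K\le d\,8^dK_0\le e^{3w^2}\le N^{\eta/2}.$$

So again $\|a\|_1\le N^\eta$ and $\sup|\bar a-g|\le N^{-2}$.

Put $c=\tfrac12\zeta^2\exp(-1-\zeta^{-2})$ and $\Theta=2(c\ell)^{1/2}$. If $|\theta_i|\le\Theta$, then $1-g(\theta_i)\le e^{-d/\zeta^2}\le N^{-1}$. Block 0 has at least $\ell/3$ effects in $[-1,0]$, so $\theta_i>\Theta$ implies $\mathrm{pr}(i\in U)\le\Phi(1-\Theta)^{\ell/3}\le N^{-6}$. If $\theta_i<-\Theta$, then $p_i\le TN^{-2c}\le\alpha_N$. Thus $V$ is reachable. ∎

### A.4 Proof of Theorem 4.3

With equal list effects, all three links define the same model. It therefore suffices to treat the logit and complementary log-log links. Put $\omega_t=e^{\beta_t}/\sum_se^{\beta_s}$ and $y=e^\theta\sum_se^{\beta_s}$.

Under the logit link, capture by exactly the lists in $S$ has probability

$$\frac{y^{|S|}\prod_{t\in S}\omega_t}{Z(y)},\qquad Z(y)=\prod_t(1+\omega_ty)=\sum_je_jy^j.$$

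Under the complementary log-log link, the history can be generated by allocating a Poisson$(y)$ number of encounters to lists with probabilities $\omega_t$. In this case put $Z(y)=e^y$ and $e_j=1/j!$.

In both cases the history is generated, by a mechanism free of $y$, from a count that equals $j$ with probability $e_jy^j/Z(y)$. The individual is unseen exactly when $j=0$. Furthermore $e_0=e_1=1$ and $0\le e_j\le1/j!$. Hence $Z(y)\le e^y$, and the capture probability is at least $y/(1+y)$.

Let $h,\gamma\in(0,1]$, to be chosen below, and let $L=\lceil2\log M/\log\log M\rceil$. Take the $L+1$ extremal points of the degree-$L$ Chebyshev polynomial on $[h,h+1]$. Let $\sigma$ be the signed measure on these points that represents polynomial extrapolation to zero, so that

$$\int d\sigma=1,\qquad\int y^j\,d\sigma=0\quad(1\le j\le L).$$

Its weights alternate in sign, as do the values of the Chebyshev polynomial. Consequently

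$$\|\sigma\|=\cosh\{L\operatorname{arcosh}(1+2h)\}\le\exp(2Lh^{1/2}).$$

Put $G=\gamma M/(20\|\sigma\|)$ and $\nu(dy)=GZ(y)\sigma(dy)$. Then $\|\nu\|\le e^2\gamma M/20<0.37\gamma M$. Define two priors by letting the values of $y$ in the population form a Poisson process with intensity $\nu_\pm+(3M/2)\delta_1$. Here $\nu_\pm$ are the positive and negative parts of $\nu$, and $\delta_1$ is the unit mass at one. Given $N$, the individuals are independent draws from the normalized intensity.

Under either prior, the numbers of individuals with counts $j=1,2,\dots$ are independent Poisson variables. The absolute differences between their means under the two priors sum to

$$G\sum_{j>L}e_j\Big|\int y^j\,d\sigma\Big|\le M\sum_{j>L}\frac{2^j}{j!}=o(1).$$

The two laws of the data are therefore at total variation distance $o(1)$. By the same estimate, the two means of $N$ differ by $\int d\nu=G+o(1)$.

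For both choices of $h$ and $\gamma$ below, $G=M^{1-o(1)}$. So under either prior, with probability tending to one, $N$ lies in $[M,2M]$ and within $G/5$ of its mean. On that event, an estimate within $G/4$ of $N$ identifies the prior. The error probabilities of any test between the priors sum to at least $1-o(1)$. Hence, under one of them, the event that $N\in[M,2M]$ and the error is at least $G/4$ has probability at least $1/2-o(1)$. Conditioning on $N$ gives $\Delta\ge G/6$ for some $N\in[M,2M]$.

For (i), take $h=2\alpha$ and $\gamma=1$. All capture probabilities are at least $2\alpha/(1+2\alpha)>\alpha$. The stated bound follows because $4\sqrt2<6$.

For (ii), take $h=\gamma=(\log M)^{-2}$. Then $\|\sigma\|\to1$, so $G/6\ge M/(130\log^2M)$. Under either prior,

$$E_F(P^{-1})\le\frac{3M+0.37\gamma M(1+1/h)}{3M/2}\le3.\qquad∎$$

### A.5 Proof of Corollary 4.4

For (i), fix $\epsilon$. The conditions of Theorem 4.2(a) hold for large $M$, and $N_\alpha=N$. Thus $\mathcal R_M\le(2M)^{1+2\epsilon}$, and $\epsilon$ is arbitrary. For the reverse inequality, give every individual the same known effect, with $p_i=1/2$, and let the list effects be known. Then $m\sim\mathrm{Binomial}(N,1/2)$ is sufficient. By the local central limit theorem, its laws for $N=M$ and $N=M+\lceil M^{1/2}\rceil$ have total variation distance bounded away from one. Le Cam's two-point bound shows that $\mathcal R_M$ is at least a constant multiple of $M$.

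Part (ii) follows from Theorem 4.3(i), since the constant estimator $M$ has squared error at most $M^2$.

For (iii), $N-N_{\alpha_N}$ is binomial, with success probability at most $C\alpha_N$ by Markov's inequality. Its $L_2$ norm is at most $CN\alpha_N+N^{1/2}$. Apply (5) conditionally on the individual effects, and then Minkowski's inequality. ∎

### A.6 Proof of Theorem 4.5

The net condition forces $T\to\infty$, so $\beta_0\to-\infty$. Put $\rho=|\beta_0|/2$. For each of the three links, $y\mapsto\psi(\beta_0+y)$ is analytic and bounded by one on the complex disc $|y|\le\rho$. For the probit link this follows from (11). For the other two it follows from $|e^{\beta_0+y}|\le1/2$.

Let $f$ be the Taylor polynomial of this function of degree $k=\lceil4\ell/\log\rho\rceil=o(\ell)$. Cauchy's estimates give

$$|\psi(\beta_0+y)-f(y)|\le(DA^2/\rho)^k\le N^{-3}\qquad(|y|\le DA^2). \tag{14}$$

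Fix one of the three blocks, and let $\mathcal Q$ be its cube. Let $W$ be any polynomial on $\mathbb R^D$ of degree at most $k$. Markov's inequality for polynomials bounds each partial derivative of $W$ on $\mathcal Q$ by $2Ak^2\sup_{\mathcal Q}|W|$. Since $k^2/\ell^2\to0$, the net condition gives $\sup_{\mathcal Q}|W|\le2\max_t|W(z_t)|$, the maximum being over the block.

By Chebyshev's extremal property, a univariate polynomial of degree $k$ that is bounded by one on $[-1,1]$ is bounded by $(2|x|)^k$ for $|x|\ge1$. Applying this in each coordinate gives

$$|W(z)|\le2C^k\max_t|W(z_t)|\qquad(z\in[-A,A]^D),$$

where $C=C(A,D)$. By the Hahn–Banach theorem, for each such $z$ there are weights $u_t(z)$ with

$$\sum_t|u_t(z)|\le2C^k=N^{o(1)},\qquad W(z)=\sum_tu_t(z)W(z_t)$$

for all $W$ of degree at most $k$. Taking $W(z)=f(z^\top\theta_i)$ and using (14), we obtain

$$\max_i\Big|\psi(\beta_0+z^\top\theta_i)-\sum_tu_t(z)q_{it}\Big|\le N^{-3+o(1)}.$$

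In blocks 2 and 3, take $z=z_s$ for each $s\in\mathcal B_1$. This shows that the lists are replicable. In block 1, take $z=0$ and $a=Tu(0)$. Then $\|a\|_1\le N^{o(1)}$ and $|1-\bar a_i|\le N^{-2}$ for every $i$. The whole population is therefore reachable, and Theorem 3.3 completes the proof. ∎
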